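# The Price of Irrelevant Awareness in Efficient Dominant-Strategy Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pram and Schipper (2025a) obtain efficiency under unawareness by paying agents to raise contingencies, whether or not these turn out to matter. We ask how much an efficient mechanism with conditional dominant strategies must pay for contingencies that change nobody's valuation. Utilities are quasilinear and values are private and bounded. Mechanisms may use private messages, lotteries and arbitrary transfers. Such rewards can be avoided in every environment on a finite awareness lattice if and only if the lattice is a chain. With two agents, rich payoff types and $m$ freely combinable contingencies, the smallest worst-case reward lies between $\kappa(m-7\sqrt m)$ and $\kappa m$, for an explicit constant $\kappa$. A flat fee per contingency is therefore asymptotically optimal. Cutting the reward by a fixed fraction $\delta$ in states where no contingency matters raises the smallest worst-case reward to $\kappa\,2^{H(\delta/2)m}$, up to polynomial factors, where $H$ is binary entropy. In ex-post equilibrium no such reward is needed.

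## 1. Introduction

A mechanism for agents with asymmetric awareness has two tasks. It must elicit what agents know, and it must get them to mention contingencies that the others have never thought of. The second task requires incentives of its own, because a contractor who points out a feature of a building site changes the bids of her competitors. Pram and Schipper (2025a) provide these incentives by adding to Vickrey-Clarke-Groves (VCG) transfers a bonus that grows with the awareness raised. Their solution concept is conditional dominance: disclosure and truthful reporting should be optimal however the other agents behave.

The bonus has an unattractive side. A contractor who lists a hundred contingencies collects a hundred fees, even if every bidder studies the list and enters a zero next to each item. Pram and Schipper note this concern and suggest leaving irrelevant events out of the transfers (see also Pram and Schipper, 2025b). An event known to be irrelevant at every payoff type can indeed be ignored. Often, however, only the agents know whether a contingency matters to them. Could a better mechanism withhold the reward when it turns out not to?

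The obstacle is that awareness cannot be taken back. To pay an agent only what she loses by raising both $a$ and $a'$, the mediator must know what a rival would have bid on hearing only of $a$, and what he would have bid on hearing only of $a'$. She can observe one of these bids by mentioning the contingencies in a suitable order, but she cannot observe both. She can ask the rival afterwards. Dominance, however, requires incentives to survive when his answer differs from what he would actually have done.

We determine the cost of this obstacle. Throughout, there is a finite set of outcomes, valuations are private and bounded, and efficiency is exact. Our lower bounds allow any finite protocol, including private messages and random orders of disclosure, and impose no budget or participation constraints.

First, rewards for irrelevant awareness can always be avoided when awareness levels form a chain. On every other finite lattice they are unavoidable, already in procurement with two sellers and additive costs (Theorem 1).

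Second, suppose there are $m$ contingencies that can be raised in any combination. Consider two agents with rich payoff types: the valuations of the first form a convex set, and any single contingency may change the valuation of the second arbitrarily. Every mechanism then has a worst-case reward of at least $\kappa(m-7\sqrt m)$ for irrelevant awareness. Here $\kappa$ is the smallest flat fee per contingency that covers every possible gain from concealment. That fee, which is the Pram–Schipper bonus with the best Groves term, gives a reward of $\kappa m$ (Theorem 2). Asymptotically, an irrelevant contingency must be paid for in full.

Third, a designer might try to economize at least in states where nothing raised matters. She can, but in the same environments it is exponentially expensive. If she saves a fraction $\delta$ in those states, some agent can earn about $\kappa\,2^{H(\delta/2)m}$ by padding one relevant contingency with irrelevant ones. A mechanism with a random order of disclosure attains this exponent (Theorem 3).

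These costs are due to dominance alone. In ex-post equilibrium, irrelevant awareness need never be rewarded (Proposition 1). In procurement with additive costs that total at most one and voluntary participation, the buyer's worst-case bill is at most $1$ in ex-post equilibrium. With conditional dominant strategies it is about $m/2$ (Theorem 4).

Section 2 presents the model and two lemmas. Sections 3, 4 and 5 prove the three main results, Section 6 treats procurement, and Section 7 discusses limitations.

### 1.1 Related Literature

We use the model and solution concept of Pram and Schipper (2025a), which build on Heifetz, Meier and Schipper (2006, 2013). They construct a bonus but give no lower bound on it. Herweg and Schmidt (2020) reward sellers for reporting design flaws, and Piermont (2024) studies how an expert can be induced to reveal novel actions. Krähmer and Strausz (2024) show that transfers can support any allocation rule when agents can misreport in only one direction. To our knowledge, no earlier work bounds the reward for irrelevant awareness from below.

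Dominance is known to be more demanding than ex-post equilibrium in interactive mechanisms. Rubinstein et al. (2021) prove an exponential gap in communication; see also Fadel and Segal (2009) and Dobzinski, Ron and Vondrák (2022). From that literature we borrow the device of an opponent who imitates different types after different histories. The gap there disappears when communication is free, because agents can report their types simultaneously. Unaware agents cannot do so. Our gap persists with unlimited communication and appears in payments.

The mechanism of Section 5 pays for an unobserved counterfactual by sampling it and dividing by the sampling probability. This idea is due, in another setting, to Babaioff, Kleinberg and Slivkins (2015). Wilkens and Sivan (2015) study the payment risk it creates. Our bounds concern expected payments rather than risk. We also use the envelope argument of Holmström (1979) and longest-path transfers in the manner of Rochet (1987).

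## 2. Model

### 2.1 Payoff Types and Irrelevant Awareness

Awareness levels form a finite lattice $L$ with order $\trianglelefteq$ and least element $\underline\ell$. A *contingency* is a level other than $\underline\ell$ that is not the join of two strictly lower levels. Every level is the join of the contingencies below it. The leading case is $L=2^M$ with $M=\{1,\dots,m\}$, whose contingencies we identify with the elements of $M$.

Each agent $i$ in a finite set $I$ has a set $T_i^\ell$ of payoff types at each level $\ell$. For $k\trianglelefteq\ell$, a surjective projection maps $t_i\in T_i^\ell$ to $t_i|_k\in T_i^k$. Projections satisfy $t_i|_\ell=t_i$ and $(t_i|_k)|_{k'}=t_i|_{k'}$.

The set $X$ of outcomes is finite and the same at all levels. A type $t_i$ has a valuation $v_i(t_i)\in\mathbb R^X$, and utility is the value of the outcome plus the transfer received. The set $V_i$ of valuations of agent $i$'s types is bounded. Let $W_i=\sum_{j\ne i}V_j$ and
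$$\Phi(v,w)=\max_{x\in X}\,[v(x)+w(x)].$$

A *state* $(\boldsymbol\ell,\boldsymbol t)$ consists of initial awareness levels $\boldsymbol\ell=(\ell_i)$ and types $\boldsymbol t=(t_i)$ at the pooled level $\bigvee_i\ell_i$. An agent whose current awareness is $k$ perceives her type as $t_i|_k$.

**Definition 1.** Let $\boldsymbol t$ be a profile of types at level $\ell$, and let $k\trianglelefteq\ell$. *Awareness beyond $k$ is irrelevant at $\boldsymbol t$* if $v_j(t_j|_n)=v_j(t_j|_{n\wedge k})$ for all $j\in I$ and all $n\trianglelefteq\ell$.

Thus no part of the additional awareness changes anybody's valuation, alone or in combination with anything else.

**Example 1.** The following is a version of Pram and Schipper's running example. One of at least two sellers must carry out a project, so $X=I$. A seller's type at level $\ell$ is a table with a base cost and a cost for each contingency $a\trianglelefteq\ell$. Entries are nonnegative and total at most $1$, and projection deletes rows. The chosen seller bears her total cost. Awareness beyond $k$ is irrelevant when every seller enters zero for every contingency not below $k$. □

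The lower bounds use the following assumption. The mechanisms we construct do not need it.

**Assumption 1 (Richness).** There are two agents. Write $V=V_1$ and $W=V_2$.

1. $V$ is convex. For each $v\in V$, agent 1 has a type at the top level all of whose projections have valuation $v$.
2. Agent 2 has a type $t^0$ at the top level all of whose projections have the same valuation. For each contingency $a$ and each $w\in W$, he also has a type $t^{a,w}$ at the top level. Its projection to $\ell$ has valuation $w$ if $a\trianglelefteq\ell$, and equals $t^0|_\ell$ otherwise.

Example 1 with two sellers satisfies the assumption. Take $t^0$ to be the table of zeros, and let $t^{a,w}$ differ from it only in row $a$.

### 2.2 Mechanisms and Rewards

A *mechanism* has finitely many stages. At the outset a mediator privately draws a random variable $\omega$. In each stage she sends every agent a private message, and the agents reply simultaneously. Her messages, and finally the outcome and transfers, depend on $\omega$ and on the replies so far.

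Every message has an awareness level. The mediator can send only messages whose level is at most the join of those she has received, which is initially $\underline\ell$. An agent's awareness is the join of her initial level and the levels she has received, and her replies cannot exceed it. Her replies may be further restricted by her own history of messages, but not by her payoff type.

An information set consists of an agent's initial level, her currently perceived type and her history of messages. A strategy assigns a reply to each information set. We assume that expected utilities are well defined and finite. The rules may depend on the entire environment, which only strengthens our lower bounds. Pram and Schipper's dynamic direct elaboration mechanisms are a special case.

An agent with awareness $\ell$ conceives of the situations in which all types lie at level $\ell$ and all initial awareness levels are at most $\ell$. She evaluates outcomes by her currently perceived type.

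**Definition 2.** A strategy profile $\sigma^*$ is *conditionally dominant* if the following holds for every agent $i$ and every information set $h$ of $i$. For all strategies of the others and all situations conceivable at $h$ under which $\sigma_i^*$ reaches $h$, continuing with $\sigma_i^*$ maximizes her conditional expected utility. The profile is an *ex-post equilibrium* if this is required only when the others use $\sigma^*_{-i}$.

A mechanism, together with $\sigma^*$, is *efficient* if in every state $\sigma^*$ almost surely yields an outcome that maximizes $\sum_i v_i(t_i)$ at the pooled level. Let $U_i(\boldsymbol\ell,\boldsymbol t)$ be agent $i$'s expected utility under $\sigma^*$.

**Definition 3.** Take a state $(\boldsymbol\ell,\boldsymbol t)$ and a level $k_i\trianglelefteq\ell_i$. Suppose that awareness beyond $k=k_i\vee\bigvee_{j\neq i}\ell_j$ is irrelevant at $\boldsymbol t$. The difference
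$$U_i(\boldsymbol\ell,\boldsymbol t)-U_i\big((k_i,\boldsymbol\ell_{-i}),\boldsymbol t|_k\big)$$
is a *reward for irrelevant awareness*. Let $J_i$ be the supremum of these rewards. Let $J_i^0$ be their supremum over the states in which all awareness beyond $\underline\ell$ is irrelevant.

Clearly $0\le J_i^0\le J_i$. To measure rewards, define for each function $y:W_i\to\mathbb R$
$$\kappa_i(y)=\sup_{v\in V_i,\ w,w'\in W_i}\big[\Phi(v,w)+y(w)-\Phi(v,w')-y(w')\big],\qquad \kappa_i=\min_y\kappa_i(y).\tag{1}$$
The minimum exists: once $y$ is normalized at one point, the sets $\{y:\kappa_i(y)\le c\}$ are compact in the product topology. We write $J,J^0,\kappa$ for $J_1,J_1^0,\kappa_1$.

In a VCG mechanism with Groves term $y$, a truthful agent earns $\Phi(v,w)+y(w)$. So $\kappa_i(y)$ is the most she can gain from a change in the others' reports. If every valuation occurs at every level and $y$ is used at all levels, Pram and Schipper's recursion gives the bonus $\kappa_i(y)|S|$ at level $S\in2^M$.

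**Example 1 (Continuation).** If a seller's cost is $c$ and the lowest rival cost is $p$, then $\Phi=-\min\{c,p\}$. The reverse second price auction has $y=p$ and $\kappa_i(y)=1$. For $y=p/2$, the function $p\mapsto p/2-\min\{c,p\}$ has a range of length $\max\{c,1-c\}/2\le1/2$. Conversely, let $y_0$ and $y_1$ be the values of $y$ when all rivals have cost $0$ and cost $1$, respectively. Taking $c=0$ gives $\kappa_i(y)\ge y_1-y_0$, and taking $c=1$ gives $\kappa_i(y)\ge1+y_0-y_1$. Hence $\kappa_i=1/2$. □

### 2.3 Gradual Elaboration VCG Mechanisms

**Definition 4.** A *gradual elaboration VCG mechanism* proceeds as follows.

1. Each agent privately announces an awareness level. Let $\ell$ be the join of the announcements.
2. The mediator draws a chain $\underline\ell=\ell^0\triangleleft\dots\triangleleft\ell^s=\ell$ from a distribution that depends only on $\ell$. She announces its levels one at a time, without saying which is last. After each, every agent privately reports a type at that level which projects onto her previous report.
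3. An outcome $x$ that is efficient for the last reports is chosen. Let $w_r$ be the sum of the valuations reported at $\ell^r$ by the agents other than $i$. Agent $i$ receives $w_s(x)+B_i$, where $B_i$ depends only on the chain and the others' reports.

Pram and Schipper also let agents raise awareness at later stages, for the same bonus. A seller can then gain from delay, against a rival who prices a contingency at $0$ when he hears of it early and at $1$ when he hears of it late. We therefore admit announcements only in the first stage, and we verify dominance directly instead of invoking their Theorem 1.

Fix the types, awareness levels and strategies of the agents other than $i$. Their reports then depend only on the levels announced so far. For $v\in V_i$ and any $\ell$ at or above their announcements, let
$$A_i(v,\ell)=\mathbb E\,[\Phi(v,w_s)+B_i],$$
where the expectation is over the chain drawn for $\ell$.

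**Lemma 1.** *If $A_i(v,\cdot)$ is always nondecreasing, truth-telling is conditionally dominant. If it is nondecreasing whenever the others are truthful, truth-telling is an ex-post equilibrium. In either case the mechanism is efficient.*

*Proof.* Consider an agent with current awareness $\ell$ and perceived valuation $v$ who announces, or has announced, her initial level truthfully. In every situation she can conceive that is consistent with her information, the join of the announcements is exactly $\ell$. Her reports in step 2 affect only $x$. For each chain her utility is therefore
$$v(x)+w_s(x)+B_i\le\Phi(v,w_s)+B_i,$$
with equality if she is truthful. This settles all information sets after the first.

At the first information set, truth-telling yields $A_i(v,\ell)$. Any other strategy produces a join $k\trianglelefteq\ell$ and yields at most $A_i(v,k)\le A_i(v,\ell)$. Efficiency follows from step 3. □

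### 2.4 Switching Strategies

Impose Assumption 1, and fix any efficient mechanism with conditionally dominant $\sigma^*$. Give agent 2 the initial level $\underline\ell$. Let $U_\ell(v,\sigma)$ be the expected utility of agent 1 when she has level $\ell$, has the constant valuation $v$ and follows $\sigma_1^*$, while agent 2 uses $\sigma$. In such a play agent 2's awareness stays at or below $\ell$. We identify a type $t$ of agent 2 with the strategy of acting as $t$ does under $\sigma_2^*$.

Say that agent 2 *learns* a contingency $a$ at the step at which his awareness first reaches a level $\trianglerighteq a$. A *switching strategy* starts by acting as $t^0$. At most once, at a step at which he learns some $a$, it switches to acting as $t^{a,w}$ for some $w$. The decision depends only on the sequence of his awareness levels so far.

Given $\ell$, $v$ and $\omega$, the *baseline chain* is the sequence of agent 2's awareness levels in the play against $t^0$.

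**Lemma 2.**

(a) *If $k\trianglelefteq\ell$, then $U_k(v,\sigma)\le U_\ell(v,\sigma)$ for every switching strategy $\sigma$.*

(b) *For each $\omega$, the play against a switching strategy equals the play against the type that it selects along the baseline chain, or against $t^0$ if it selects none. If $a$ is not learned along the baseline chain, the plays against $t^0$ and $t^{a,w}$ are equal.*

(c) *Fix $\ell$, $\sigma$ and $w$. If for every $v\in V$ the outcome almost surely maximizes $v+w$, then $U_\ell(v,\sigma)-\Phi(v,w)$ does not depend on $v$.*

*Proof.* (a) With level $\ell$, agent 1 can behave as she would with level $k$. Her valuation is the same at both levels, so this deviation yields $U_k(v,\sigma)$.

(b) Until agent 2 learns $a$, he perceives $t^0$ and $t^{a,w}$ as the same type. By induction on stages, the plays against these types agree up to and including the message from which he learns $a$. A strategy that switches to $t^{a,w}$ on that message generates the same history until then and behaves as $t^{a,w}$ afterwards.

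(c) Let $\pi(v)$ be the distribution of the outcome. Since valuation $v'$ can imitate $v$,
$$U_\ell(v',\sigma)\ge U_\ell(v,\sigma)+(v'-v)\cdot\pi(v).$$
By hypothesis, $\Phi(\cdot,w)$ satisfies the same inequality. Along any segment in $V$ the two functions are thus convex with a common bounded subgradient. Both are integrals of that subgradient, so they differ by a constant. □

Part (b) makes payoffs additive: gains from switches on disjoint events of the baseline chain add up.

## 3. Ignoring Irrelevant Awareness

We begin with the benchmark of ex-post equilibrium. Let $d(w,w')=\max_x[w(x)-w'(x)]$. Then $d(w,w)=0$ and
$$\Phi(v,w)\le\Phi(v,w')+d(w,w').\tag{2}$$

**Proposition 1.** *In every environment there is an efficient mechanism in which truth-telling is an ex-post equilibrium and $J_i=0$ for all $i$.*

*Proof.* Use Definition 4 with any fixed chains. For $k\trianglelefteq\ell$, let $w(k)$ be the total valuation of the others' last reports projected to $k$. Let $B_i=B(\ell)$ be the maximum of $\sum_r d(w(k^{r-1}),w(k^r))$ over all weakly increasing sequences $(k^r)$ from $\underline\ell$ to $\ell$.

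If the others are truthful, then $B(\ell)\ge B(k)+d(w(k),w(\ell))$. By (2), Lemma 1 applies. If awareness beyond $k$ is irrelevant, replacing each $k^r$ by $k^r\wedge k$ leaves the sum unchanged. Hence $B(\ell)=B(k)$. Valuations are also unchanged, so the reward is zero. □

This mechanism trusts an agent's account of what he would have said had he been told less. Dominance does not permit such trust.

**Theorem 1.** *If $L$ is a chain, every environment on $L$ has a deterministic, efficient, conditionally dominant mechanism with $J_i=0$ for all $i$. If $L$ is not a chain, every efficient, conditionally dominant mechanism for Example 1 on $L$ with two sellers has $J\ge1/4$.*

*Proof.* Let $L$ be a chain. In Definition 4, let the mediator announce every level up to $\ell$, and set $B_i=\sum_{r=1}^s d(w_{r-1},w_r)$. Whatever the others' strategies, $w_r$ does not depend on where the chain ends. By (2), $A_i(v,\cdot)$ is nondecreasing, and Lemma 1 applies. Under truth-telling, irrelevant levels add only zero terms.

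Now suppose $L$ is not a chain. Then there are incomparable contingencies $a$ and $a'$, since otherwise all joins of contingencies would be comparable. Let $\ell=a\vee a'$, and let $t^a$ be seller 2's table with cost $1$ in row $a$. Consider two strategies.

- $\sigma_a$ switches to $t^a$ if his awareness becomes exactly $a$.
- $\rho_a$ switches to $t^a$ if he learns $a$ at a step that takes him to any other level.

Suppressing seller 1's cost from the notation, Lemma 2(b) gives
$$U_\ell(\sigma_a)+U_\ell(\rho_a)=U_\ell(t^a)+U_\ell(t^0).\tag{3}$$
When seller 1 has level $a$, the strategy $\sigma_a$ is equivalent to $t^a$, and $\rho_a$ is equivalent to $t^0$. Awareness beyond $a$ is irrelevant at both types. By Lemma 2(a),
$$U_\ell(\sigma_a)\ge U_a(t^a)\ge U_\ell(t^a)-J,\qquad U_\ell(\rho_a)\ge U_a(t^0)\ge U_\ell(t^0)-J.$$
With (3), this yields $|U_\ell(\sigma_a)-U_\ell(t^a)|\le J$.

Let $\Delta(\sigma)$ be $U_\ell(\sigma)$ when seller 1 has cost $0$, minus $U_\ell(\sigma)$ when she has cost $1$. Lemma 2(c) gives $\Delta(t^0)=0$ and $\Delta(t^a)=1$. Hence $\Delta(\sigma_a)\ge1-2J$, and likewise $\Delta(\sigma_{a'})\ge1-2J$.

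Let $\sigma$ switch whenever $\sigma_a$ or $\sigma_{a'}$ does. No chain contains both $a$ and $a'$, so
$$U_\ell(\sigma)=U_\ell(\sigma_a)+U_\ell(\sigma_{a'})-U_\ell(t^0).$$
Thus $\Delta(\sigma)\ge2-4J$. But a seller with cost $1$ can imitate one with cost $0$ and earn at most $1$ less than she does. So $\Delta(\sigma)\le1$, and $J\ge1/4$. □

The rate at which a seller's utility falls with her cost is her probability of winning. If irrelevant awareness went unrewarded, she would have to win against $\sigma$ with probability two.

## 4. The Smallest Reward

From now on $L=2^M$ with $|M|=m$.

**Theorem 2.**

(i) *Under Assumption 1, every efficient, conditionally dominant mechanism has $J\ge\kappa(m-7\sqrt m)$.*

(ii) *For any number of agents, there is a deterministic, efficient, conditionally dominant mechanism with $J_i\le\kappa_im$ for all $i$.*

Part (i) and the lower bound of the next section follow from one inequality.

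**Proposition 2.** *Under Assumption 1, every efficient, conditionally dominant mechanism satisfies*
$$\kappa\,(m-2q)\ \le\ \Big(1+\frac4q\Big)J^0+\frac{m^2}{\binom mq}\,J\tag{4}$$
*for every integer $q$ with $2\le q<m/2$.*

*Proof.* We may assume $J<\infty$. Fix $v\in V$ and suppress it until Step 5.

Let $b(S)=U_S(t^0)$. Let $\beta_s$ be the average of $b(S)$ over the sets of size $s$, and put $\varepsilon_s=\beta_{s+1}-\beta_s$. By Lemma 2(a) and Definition 3,
$$\varepsilon_s\ge0,\qquad\sum_{s=0}^{m-1}\varepsilon_s=\beta_m-\beta_0\le J^0.\tag{5}$$

For $R\ne\emptyset$ and $w\in W$, define a strategy $\sigma_R^w$ as follows. If agent 2's awareness becomes exactly $R$, he switches to $t^{a,w}$, where $a$ is the smallest contingency learned at that step. Agent 1's gain from this strategy at level $S$ is
$$g_S^w(R)=U_S(\sigma_R^w)-b(S).$$
Let $\gamma^w(r,s)$ be the average of $g_S^w(R)$ over all pairs $R\subseteq S$ with $|R|=r$ and $|S|=s$.

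*Step 1: Gains at the top level.* We claim that for $2\le r\le m$,
$$\sum_{|R|=r}g_M^w(R)\le mJ.\tag{6}$$
Give agent 1 level $M$. Let $E_a$ be the event that the baseline chain visits a set of size $r$ and that $a$ is the smallest contingency learned at that step. Let $\rho_a$ switch to $t^{a,w}$ when $a$ is learned, unless that step is of the kind just described, in which case it never switches.

By Lemma 2(b), the play against $\rho_a$ equals the play against $t^0$ on $E_a$, and the play against $t^{a,w}$ off $E_a$. The events $E_a$ partition the event that a set of size $r$ is visited. Therefore
$$\sum_{|R|=r}g_M^w(R)=\sum_{a\in M}\big[U_M(t^{a,w})-U_M(\rho_a)\big].$$
Since $r\ge2$, the strategy $\rho_a$ is equivalent to $t^{a,w}$ when agent 1 has level $\{a\}$. Lemma 2(a) then gives $U_M(\rho_a)\ge U_{\{a\}}(t^{a,w})$. So each bracket is at most $U_M(t^{a,w})-U_{\{a\}}(t^{a,w})$, which is a reward for irrelevant awareness. This proves (6).

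*Step 2: Gains at lower levels.* Let $r\le s<m$, and take $S\subset S'$ of sizes $s$ and $s+1$. Consider the strategy that switches as $\sigma_R^w$ does at every $R\subseteq S$ of size $r$. A chain visits at most one such set, so Lemma 2(a) and (b) give
$$b(S)+\sum_{R\subseteq S,\,|R|=r}g_S^w(R)\ \le\ b(S')+\sum_{R\subseteq S,\,|R|=r}g_{S'}^w(R).$$
Average over the pairs $(S,S')$ and divide by $\binom sr$. This gives $\gamma^w(r,s)\le\gamma^w(r,s+1)+\varepsilon_s/\binom sr$.

Put $\theta=mJ/\binom mq$. For $q\le r\le m-q$ we have $\binom mr\ge\binom mq$, so (6) gives $\gamma^w(r,m)\le\theta$. Hence
$$\gamma^w(r,s)\le\theta+\sum_{j=s}^{m-1}\frac{\varepsilon_j}{\binom jr}\qquad(q\le r\le m-q,\ \ r\le s\le m).\tag{7}$$

*Step 3: Adjacent levels.* Let $G_r(w)=\beta_r+\gamma^w(r,r)$, the average of $U_R(\sigma_R^w)$ over the sets of size $r$. We claim that for $1\le r<m$ and all $w,w'\in W$,
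$$G_r(w)\le G_{r+1}(w')+\gamma^w(r,r+1)+\frac{\varepsilon_r}{r+1}.\tag{8}$$
Take $R\subset S$ of sizes $r$ and $r+1$. Let $z_S(R)$ be the part of the expected gain $g_S^{w'}(S)$ contributed by the event that the baseline chain visits $R$.

Consider the strategy that switches at $R$ as $\sigma_R^w$ does and, if $R$ is not visited, switches at $S$ as $\sigma_S^{w'}$ does. Applying Lemma 2(a) and (b) to it gives
$$U_R(\sigma_R^w)\le U_S(\sigma_S^{w'})+g_S^w(R)-z_S(R).\tag{9}$$

Next consider the strategy that switches as $\sigma_S^{w'}$ does, but only if it reaches $S$ from a set of size $r$. It never switches when agent 1 has level $R$. Hence
$$b(R)\le b(S)+\sum_{R'\subset S,\,|R'|=r}z_S(R').$$
The sum has $r+1$ terms. Averaging over the pairs $(R,S)$ shows that the average of $-z_S(R)$ is at most $\varepsilon_r/(r+1)$. Averaging (9) now gives (8).

*Step 4: Summation.* Let $N=m-2q$ and $\bar G(w)=\frac1N\sum_{r=q}^{m-q-1}G_r(w)$. Sum (8) over these $r$, and bound $\gamma^w(r,r+1)$ by (7). Only terms $\varepsilon_j$ with $j\ge q$ occur, each with coefficient at most
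$$\frac1{j+1}+\sum_{r=2}^{j-1}\binom jr^{-1}\le\frac1{j+1}+\frac1j+\frac2j\le\frac4q.$$
Here the term $r=j-1$ contributes $1/j$. Each of the other terms, of which there are fewer than $j-1$, contributes at most $1/\binom j2$. Using (5), we obtain
$$N\big[\bar G(w)-\bar G(w')\big]\le G_{m-q}(w')-G_q(w')+N\theta+\frac4qJ^0.$$

It remains to bound the two end terms. By (7),
$$G_{m-q}(w')\le\beta_{m-q}+\theta+\sum_{j=m-q}^{m-1}\varepsilon_j=\beta_m+\theta.$$
No strategy switches when agent 1 has level $\emptyset$, so Lemma 2(a) gives $G_q(w')\ge\beta_0$. Since $N+1\le m$,
$$N\big[\bar G(w)-\bar G(w')\big]\le\Big(1+\frac4q\Big)J^0+m\theta.\tag{10}$$

*Step 5: $\bar G$ is a VCG payoff.* Let agent 1 have level $R\ne\emptyset$ and face $\sigma_R^w$. If the baseline chain reaches $R$, the play equals the play against $t^{a,w}$ for some $a\in R$. If it does not, some $a\in R$ is never learned, and the same conclusion holds by Lemma 2(b).

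Efficiency thus implies that the outcome almost surely maximizes $v+w$. By Lemma 2(c), $U_R(v,\sigma_R^w)-\Phi(v,w)$ does not depend on $v$. Averaging gives $\bar G(v,w)=\Phi(v,w)+y(w)$ for some function $y$.

Inequality (10) holds for all $v$, $w$ and $w'$. By (1), the supremum of its left side is $N\kappa_1(y)\ge N\kappa$. This proves (4). □

The proof uses only efficiency and agent 1's incentives at her first information set. It also uses only two kinds of reward:
$$U_M(v,t^0)-U_\emptyset(v,t^0)\qquad\text{and}\qquad U_M(v,t^{a,w})-U_{\{a\}}(v,t^{a,w}).\tag{11}$$
In (4), $J^0$ and $J$ may be replaced by their respective suprema. Our lower bounds therefore concern states in which at most one of the $m$ contingencies matters.

*Proof of Theorem 2.* (i) The claim is trivial for $m\le49$. Otherwise take $q=\lceil\sqrt m\,\rceil$, so that $6\le q<m/2$. Then $\binom mq\ge\binom m6\ge(m/6)^6\ge m^3\ge m^2q$. Since $J^0\le J$, inequality (4) gives $\kappa(m-2q)\le(1+5/q)J$. Hence
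$$J\ge\kappa(m-2q)(1-5/q)=\kappa\,(m-2q-5m/q+10)\ge\kappa(m-7\sqrt m).$$

(ii) Let $y_i$ attain the minimum in (1). In Definition 4, let the chain move directly from $\emptyset$ to the join $S$, and set $B_i=y_i(w_s)+\kappa_i|S|$. By (1), a change in the others' reports changes $\Phi+y_i$ by at most $\kappa_i$. So $A_i(v,\cdot)$ is nondecreasing, and Lemma 1 applies. Under truth-telling, irrelevant awareness changes only the term $\kappa_i|S|$. □

## 5. Reducing the Fee

Theorem 2 does not say in which states the reward is paid. A designer may object most to paying when nothing that was raised matters, and so may wish to lower $J^0$. The next result gives the cost of doing so. Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$.

**Theorem 3.** *Let $0<\delta\le1$ and $c_\delta=(\delta/4)^{10/\delta}$.*

(i) *Suppose Assumption 1 holds and $m\ge40/\delta^2$. Every efficient, conditionally dominant mechanism with $J^0\le(1-\delta)\kappa m$ has*
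$$J\ge c_\delta\,\kappa\,m^{-3}\,2^{H(\delta/2)m}.$$

(ii) *For any number of agents, there is a randomized, efficient, conditionally dominant mechanism such that, for all $i$,*
$$J_i^0\le(1-\delta)\kappa_im\qquad\text{and}\qquad J_i\le5\kappa_i\,m\,2^{H(\delta/2)m}.$$

*Proof.* (i) Take $q=\lfloor\delta m/2-9/\delta\rfloor$. Then $q\ge\delta m/2-10/\delta\ge\delta m/4\ge2$ and $q<m/2$. Moreover,
$$m-2q\ge(1-\delta)m+\frac{18}\delta,\qquad\Big(1+\frac4q\Big)(1-\delta)m\le(1-\delta)m+\frac{16}\delta.$$
So (4) gives $J\ge2\kappa\binom mq/m^2$.

We use the standard bound $\binom mq\ge2^{mH(q/m)}/(m+1)$. On $[\delta/4,1/2]$ we have $H'\le\log_2(4/\delta)$. Hence
$$mH(q/m)\ge mH(\delta/2)-(10/\delta)\log_2(4/\delta),$$
and the claim follows because $m+1\le2m$.

(ii) Let $q=\lceil\delta m/2\rceil$. Call a step from a set of size $r$ to a superset of size $r+1$ *paid* if $q\le r<m-q$, and *audited* otherwise.

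In Definition 4, let the mediator announce the $s$ elements of the join $S$ one at a time, in uniformly random order. Let $e_r=1$ if $w_r\ne w_0$, and $e_r=0$ otherwise. With $y_i$ attaining the minimum in (1), set
$$B_i=y_i(w_s)+\kappa_i\sum_{r=0}^{s-1}\varphi_r,\qquad\varphi_r=\begin{cases}1&\text{if step }r\text{ is paid},\\ \binom sr(s-r)(e_r+e_{r+1})&\text{if it is audited}.\end{cases}$$

*Incentives.* Fix the others' types, awareness levels and strategies. These determine $w_0$. Let $e(R)$ be the probability that their reported total valuation differs from $w_0$ after they have heard the elements of $R$ in uniformly random order.

There are $\binom sr(s-r)$ steps $Q\subset R\subseteq S$ with $|Q|=r$, and the random chain takes each with equal probability. Given that the chain visits a set, the order of that set's elements is uniform. Therefore
$$\mathbb E\sum_r\varphi_r=\#\{r<s:\text{step }r\text{ is paid}\}+\sum_{\text{audited steps }Q\subset R\subseteq S}\big[e(Q)+e(R)\big].\tag{12}$$

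Let $F(S)=\mathbb E[\Phi(v,w_s)+y_i(w_s)]$ when the join is $S$. By (1),
$$|F(S)-F(S')|\le\kappa_i,\qquad|F(S)-\Phi(v,w_0)-y_i(w_0)|\le\kappa_i\,e(S).$$
Consider a step $S\subset S'$. If it is paid, $F$ falls by at most $\kappa_i$, while (12) rises by at least $1$. If it is audited, $F$ falls by at most $\kappa_i[e(S)+e(S')]$, while (12) rises by at least $e(S)+e(S')$. So $A_i(v,\cdot)$ is nondecreasing, and Lemma 1 applies.

*Rewards.* Under truth-telling, irrelevant awareness leaves $\Phi+y_i$ unchanged. Since $\varphi_r\ge0$, a reward is at most $\kappa_i$ times the largest value of $\sum_r\varphi_r$ in the state concerned.

If all awareness is irrelevant, every $e_r$ vanishes. There are at most $(1-\delta)m$ paid steps, which gives the bound on $J_i^0$.

In general, an audited step has $\varphi_r\le2m\binom{m-1}r$, and either $r<\delta m/2$ or $m-1-r<\delta m/2$. Using the standard bound on binomial tails,
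$$\sum_r\varphi_r\le m+4m\sum_{r\le\delta m/2}\binom mr\le5m\,2^{H(\delta/2)m}.\qquad\square$$

At $\delta=1$ the mechanism pays no reward when no contingency matters. By part (i) and (11), there are then states in which an agent with one relevant contingency earns $\kappa\,2^m$, up to a polynomial factor, for adding $m-1$ irrelevant ones. This is an expected payment under truthful play.

## 6. Procurement

We return to Example 1 with $L=2^M$. A mechanism satisfies *participation constraints* if every seller's expected utility is nonnegative in every state. The buyer's *worst-case bill* is the supremum over states of the expected total transfer to the sellers.

**Theorem 4.** *Consider Example 1 with at least two sellers, and efficient mechanisms that satisfy participation constraints.*

(i) *In ex-post equilibrium, a worst-case bill of at most $1$ is attainable.*

(ii) *With conditional dominant strategies, the worst-case bill is at least $(m-7\sqrt m)/2$. This holds even over the states in which at most one contingency has a positive cost.*

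(iii) *With conditional dominant strategies, a worst-case bill of at most $(m+3)/2$ is attainable.*

*Proof.* Write $c$ for a seller's cost and $p$ for the lowest cost in her rivals' last reports.

(i) Use Definition 4 with $B_i=p$. This is the reverse second price auction at the pooled level, with no bonus. Against truthful rivals, $p$ is nondecreasing in the announced level because all entries are nonnegative. So is $A_i=(p-c)^+$, and Lemma 1 applies. Utilities are nonnegative and the buyer pays at most $1$.

(ii) If there are more than two sellers, give the additional ones base cost $1$ and awareness $\emptyset$, and let them follow $\sigma^*$. Treat them as part of the mediator and add their valuations to seller 2's. Then Assumption 1 holds with $\Phi=-\min\{c,p\}$ and $\kappa=1/2$. Efficiency and seller 1's incentive constraints are inherited, and these are all that Theorem 2(i) uses.

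The supremum of the rewards in (11) is therefore at least $(m-7\sqrt m)/2$. By participation, seller 1's utility at level $M$ is at least her reward. The bill is the sum of all sellers' utilities and the cost of production, so it is at least as large.

(iii) Let the sellers announce levels privately. The mediator announces only the join $S$ and runs the reverse second price auction. The lowest-numbered seller who announced $S$ herself, if there is one, receives a supplement of $(|S|+1-p)/2$. Participation constraints hold, and the bill is at most $1+(m+1)/2$.

A seller's bid does not affect her supplement, so truthful bidding is optimal as in Lemma 1. Consider the announcement of a seller with initial level $S\ne\emptyset$. In every situation she can conceive, a truthful announcement makes the join equal to $S$. If a lower-numbered seller announces $S$, her own announcement is immaterial. Otherwise, note that
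$$-c/2\le(p-c)^+-p/2\le(1-c)/2\qquad\text{for all }p\in[0,1].$$
Truth-telling thus yields at least $(|S|+1-c)/2$. If she announces less and still receives the supplement, the join has at most $|S|-1$ elements, and she earns at most $(|S|+1-c)/2$. If she loses the supplement, she earns at most $1-c\le(|S|+1-c)/2$. □

In this environment, concealing a contingency only lowers the bids of truthful rivals, so a seller is happy to disclose for free. The entire increase in the bill protects her against rivals who might behave otherwise.

## 7. Discussion

Switching strategies may look contrived, but no single play can distinguish them from honest behavior, by Lemma 2(b). They resemble a bidder whose assessment of a contingency depends on what he has already been told. Our results can be read as the cost of making disclosure robust to such order effects. A designer who is willing to rule them out can use Proposition 1 and pay no reward.

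The lower bounds in Theorems 2 and 3 are for two agents. The argument for Theorem 4(ii) extends them to procurement with any number of sellers, with the same sharp constant. In general environments, several opponents can jointly change welfare by more than any one of them can, and we have not determined the constant in that case. We also do not know whether the term $7\sqrt m$ has the right order.

Finally, Step 5 of Proposition 2 uses exact efficiency. An approximately efficient mechanism might disregard the contingencies it happens to mention last. How much this would lower the reward for irrelevant awareness remains open.
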